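# Evaluation complexity of compositional scores for simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional methods for simulation-based inference reach the posterior given $n$ observations by combining the diffused scores of the $n$ individual posteriors. For Gaussian posteriors, Touron et al. (2025) bound the error of the `GAUSS` compositional score in terms of the individual score errors and the errors on $n$ precision matrices. These matrices must themselves be estimated from the scores. We ask how accurate any algorithm can be with a given number of exact score evaluations. Let $d$ be the dimension, and let the individual precisions lie between $I$ and $\kappa I$. For every $n\ge2$, we show that order $\min\{n\sqrt\kappa,\,n+d\}$ evaluations are necessary and, up to logarithms, sufficient to compute the compositional score accurately or to draw one posterior sample. Thus two observations can cost order $d$ evaluations where one costs $O(\log^2d)$. Estimating the precision matrices, as `GAUSS` does, requires order $nd$ evaluations and can be avoided.

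## 1 Introduction

Score-based simulation-based inference (SBI) learns the diffused scores $\nabla\log p_t(\theta|x)$ of the posteriors given one observation. Compositional methods reuse these scores to sample from $p(\theta|x_{1:n})$ (Geffner et al., 2023; Linhart et al., 2024). When the prior and the individual posteriors are Gaussian, the `GAUSS` formula of Linhart et al. is exact. Touron et al. (2025) bound the mean squared error (MSE) of its plug-in estimate in terms of a score error $\epsilon_{\rm DSM}$ and a precision error $\epsilon$. Touron et al. (2026) give upper bounds for annealed Langevin samplers.

The error $\epsilon$ remains when the scores are perfect, because the precision matrices come from a preliminary sampling stage. It is therefore governed by the number of score evaluations. We determine, up to logarithms, how many evaluations composition requires.

Existing results do not answer this question. A Gaussian diffused score gives a resolvent of the precision matrix, and Liu (2026) uses this to sample one Gaussian with polylogarithmically many evaluations. Lower bounds for gradient or matrix–vector queries therefore do not transfer (Braverman et al., 2020; Chewi et al., 2024; Dereziński et al., 2026; Shamir, 2026; Chen et al., 2026). The lower bound of Xun and Price (2026) uses inexact scores of non-Gaussian targets.

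The closest result is that of Woodworth and Srebro (2016) on finite sums with proximal queries. In our scaling, they prove a lower bound of order $n\sqrt\kappa\log(1/\delta)$ for randomized minimization to accuracy $\delta$. Their hard functions are not quadratic, and their dimension grows polynomially in $1/\delta$. Their quadratic instances only defeat deterministic algorithms.

Our lower bounds hold for randomized algorithms, exactly Gaussian posteriors and IID observations. They also cover sampling. They need a dimension only proportional to the number of evaluations, and a new algorithm shows that this threshold is sharp up to logarithms.

## 2 Background on compositional scores and their cost

The prior is $\mathcal N(0,I_d)$. The forward kernel is $\mathcal N(\sqrt{\alpha_t}\theta_0,\upsilon_tI)$ with $\upsilon_t=1-\alpha_t$, and every level $\alpha_t\in(0,1]$ is available. We drop the subscript $t$ on $\alpha$ and $\upsilon$. Norms are Euclidean or spectral, and $c,C$ denote positive universal constants.

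For $\kappa\ge2$, let $\mathfrak M$ be the class of simulators whose individual posteriors are all Gaussian with precision between $I$ and $\kappa I$. Given $p(\theta|x_j)=\mathcal N(\mu_j,\Sigma_j)$, put
$$A_j=\Sigma_j^{-1}-I,\qquad h_j=\Sigma_j^{-1}\mu_j,\qquad A=\sum_jA_j,\qquad h=\sum_jh_j .$$
The posterior $p(\theta|x_{1:n})$ has precision $H=I+A$ and mean $\mu=H^{-1}h$. For $0<\alpha<1$, Tweedie's formula gives the `GAUSS` score in the form
$$\nabla\log p_t(\theta|x_{1:n})=\frac{\sqrt\alpha\,u-\theta}{\upsilon},\qquad u=K^{-1}v,\quad K=I+\upsilon A,\quad v=\upsilon h+\sqrt\alpha\,\theta. \tag{1}$$
Here $u=\mathbb E[\theta_0|\theta_t=\theta,x_{1:n}]$. We write $\kappa_t=1+\upsilon(\kappa-1)$. In the notation of Touron et al. (2025), $K=\upsilon\Lambda$, and $\kappa_t$ bounds the ratio $M/M_\lambda$.

An *algorithm with budget $Q$* knows $n,d,\kappa$ and the observation space, and receives $x_{1:n}$. It evaluates the exact score $\nabla\log p_{t'}(\theta'|x')$ at no more than $Q$ triples $(\theta',x',t')$. It may be adaptive and randomized, and its computations are unrestricted. Define
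$$R_t(Q)=\inf\,\sup_{\mathfrak M}\,\mathbb E\|\hat s-\nabla\log p_t(\theta|x_{1:n})\|^2,\qquad D(Q)=\inf\,\sup_{\mathfrak M}\,\mathbb E\,\mathrm{TV}\big(\tilde p(\cdot|x_{1:n}),p(\cdot|x_{1:n})\big),$$
where the infima are over algorithms with budget $Q$. The observations are IID given a parameter $\theta^\star$ drawn from the prior. In $R_t$, the algorithm also receives $t$ and $\theta\sim p_t(\cdot|x_{1:n})$, and returns $\hat s$. This is the MSE of Touron et al. (2025), averaged over the data. In $D$, the algorithm returns one point $\hat\theta$, whose law is $\tilde p$.

## 3 Contributions

We begin with the precision matrices. The guess $\frac{\kappa+1}2I$ has error at most $\frac{\kappa-1}{2}$ and costs nothing. Any improvement on it is expensive (proof in Appendix A.2).

**Proposition 1 (Precision matrix error).** *Let $Q<n(d-11)/8$. For every algorithm with budget $Q$ that returns estimates $\tilde\Sigma_j^{-1}$, there is a simulator in $\mathfrak M$ such that*
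$$\mathbb P\Big(\max_j\|\tilde\Sigma_j^{-1}-\Sigma_j^{-1}\|\ge\tfrac{\kappa-1}2\Big)\ge\tfrac13 .$$

The next two bounds apply to every algorithm, whether or not it estimates precision matrices (proofs in Appendices A.3 and A.4).

**Proposition 2 (Compositional score error).** *Let $n\ge2$, $0<\alpha<1$ and $\kappa_t\ge2$. If $n\le Q\le cd$, then*
$$R_t(Q)\ \ge\ c\,\frac{\alpha^2}{\upsilon}\,\frac{nd}{Q}\,\exp\Big(-\frac{CQ}{n\sqrt{\kappa_t}}\Big).$$

**Proposition 3 (Sampling error).** *If $Q\ge n\ge2$, then*
$$D(Q)\ \ge\ \max\Big\{\frac1{15},\,1-\frac Cn\Big\}-C\sqrt{\frac{Q}{\min\{d,\,n\sqrt\kappa\}}}\ .$$

In the hard simulators, each individual precision has at most two eigenvalues, so varying the noise level reveals nothing new. The difficulty lies in the small angles between the eigenspaces of different observations.

Once the budget passes $n+d$ by logarithmic factors, the dependence on $\sqrt\kappa$ disappears (proof in Appendix A.5).

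**Proposition 4 (Composition without precision matrices).** *Let $0<\eta\le1/2$, $0<\alpha<1$ and $L=\log(nd\kappa/\eta)$. Then*
$$R_t(Q)\le\frac{\alpha}{\upsilon^2}\,\eta d\quad\text{if}\quad Q\ge C\min\big\{n\sqrt{\kappa_t}\log(n\kappa/\eta),\ (n+d)L^3\big\},$$
$$D(Q)\le\eta\quad\text{if}\quad Q\ge C\min\{n\sqrt\kappa,\ n+d\}\,L^5 .$$

The first term in each minimum comes from a known accelerated method. The second comes from a preconditioner for $K$ in which the $n$ observations share a total of $n+d$ random probes, up to logarithms. Together these results give the complexity of composition (proof in Appendix A.6).

**Corollary 1 (Evaluation complexity).** *Let $n\ge2$.*

*(i) Let $0<\alpha<1$, $\kappa_t\ge2$ and $0<\delta\le(\alpha\upsilon/(n\kappa))^4$. The least $Q\ge1$ with $R_t(Q)\le\delta d$ satisfies*
$$c\min\Big\{n\sqrt{\kappa_t}\log\tfrac1\delta,\ n+d\Big\}\le Q\le C\min\Big\{n\sqrt{\kappa_t}\log\tfrac1\delta,\ (n+d)\log^3\tfrac d\delta\Big\}.$$

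*(ii) Let $0<\delta\le1/20$. The least $Q\ge1$ with $D(Q)\le\delta$ satisfies*
$$c\min\{n\sqrt\kappa,\ n+d\}\le Q\le C\min\{n\sqrt\kappa,\ n+d\}\log^5\tfrac{nd\kappa}\delta .$$

**Remark.** Part (i) is sharp up to constants when $d\ge n\sqrt{\kappa_t}\log(1/\delta)$. The lower bounds hold for any tolerance $\epsilon_{\rm DSM}\ge0$, since exact scores meet every tolerance. The upper bounds assume exact scores, including at $t=0$, and do not charge for linear algebra.

**Illustrations.** Take $\kappa=d^2$ and a small fixed total variation error. One observation then costs $O(\log^2d)$ evaluations (Liu, 2026, Theorem 1), while two cost at least $cd$. With $n=d$ observations the cost is still $d$ up to logarithms, whereas any nontrivial estimate of the precision matrices costs order $d^2$.

**Conclusion and perspectives.** The precision term in the bound of Touron et al. (2025) reflects a cost that no algorithm can remove, but this cost is at most about $n+d$ rather than $nd$. We leave open the logarithmic factors in the $n+d$ regime, and the largest score error under which the upper bounds survive.

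## A Technical appendices

In each lower bound we draw the simulator at random and bound the average risk, which is at most the supremum over $\mathfrak M$.

### A.1 Hard Gaussian simulators

#### A.1.1 Construction

Fix $0<\beta\le\kappa-1$ and orthogonal projections $\Pi^{(J)}$ indexed by finitely many labels. The simulator returns $x=(J,y)$, where $J$ is uniform and
$$y=\sqrt\beta\,\Pi^{(J)}\theta+z,\qquad z\sim\mathcal N(0,I).$$
Then $A_j=\beta\Pi^{(J_j)}$ and $h_j=\sqrt\beta\,\Pi^{(J_j)}y_j$, so the simulator lies in $\mathfrak M$. Its individual score has the form $-\theta+\Pi^{(J)}(c_1\theta+c_2y)$, with scalars depending only on $\beta$ and the noise level. One evaluation can thus be answered by one product with $\Pi^{(J)}$.

A *block* is a group of $4m$ real coordinates, identified with $\mathbb C^m\oplus\mathbb C^m$. A unitary $U$ on $\mathbb C^m$ defines the orthogonal projection
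$$\Pi_U=\frac12\begin{pmatrix}I&-U^*\\-U&I\end{pmatrix}.$$

The *paired simulator* has labels $1,\dots,n$ and $n_0=\lfloor n/2\rfloor\ge n/3$ pairs $(2i-1,2i)$. Each pair owns $\nu$ blocks, all blocks are disjoint, and each block has an independent Haar unitary $U$. On a block of pair $i$, label $2i-1$ projects by $\Pi_I$, label $2i$ projects by $\Pi_U$, and all other labels act as zero. All labels act as zero on unused coordinates. The idea of placing pairs on orthogonal subspaces is from Woodworth and Srebro (2016).

Call a pair *good* if each of its two labels occurs exactly once in the data. This has probability
$$\frac{n-1}n\Big(1-\frac2n\Big)^{n-2}\ge\frac{e^{-2}}2\ge\frac1{15}. \tag{2}$$
Let $T_i$ count the evaluations with label $2i$, so that $\sum_iT_i\le Q$.

For $0<r<1$, define the Poisson kernel
$$\mathcal P=\sum_{l\in\mathbb Z}r^{|l|}U^l=(I-rU)^{-1}+(I-rU^*)^{-1}-I=(1-r^2)\big[(I-rU)(I-rU^*)\big]^{-1}.$$

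**Lemma 1.** *Let $0<\upsilon\le1$, $\gamma=\sqrt{1+2\upsilon\beta}$ and $\sqrt r=(\gamma-1)/(\gamma+1)$. The first half of $\big(I+\upsilon\beta(\Pi_I+\Pi_U)\big)^{-1}(v_1,v_2)$ is*
$$\gamma^{-1}\Big[(I-rU)^{-1}(v_1+\sqrt r\,v_2)+rU^*(I-rU^*)^{-1}(v_1+v_2/\sqrt r)\Big].$$
*In particular, the upper-left block of the inverse is $\mathcal P/\gamma$. If $\gamma\ge\sqrt3$, then $r\ge1/14$, $1-r^2\le8/\gamma$ and $\|\mathcal P\|\le\frac{1+r}{1-r}\le\gamma$.*

*Proof.* Put $q=(\gamma^2-1)/4$ and $\omega=\sqrt r+1/\sqrt r$. The matrix to invert is
$$q\begin{pmatrix}\omega I&-(I+U^*)\\-(I+U)&\omega I\end{pmatrix}.$$
Its entries commute, and $\omega^2I-(I+U)(I+U^*)=(1/r-r)\mathcal P^{-1}$. Since $q(1/r-r)=\omega\gamma$, the first half is $\gamma^{-1}\mathcal P\big(v_1+\omega^{-1}(I+U^*)v_2\big)$. Separating nonnegative from negative powers of $U$ gives the formula. The inequalities follow from $1-r=4\gamma/(\gamma+1)^2$. ∎

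#### A.1.2 Revealing a Haar unitary

Let $U$ be Haar distributed and independent of a $\sigma$-field $\mathcal F_0$. After $k$ *steps*, $U$ is known on a $k$-dimensional subspace $S_k$ with image $S_k'$. Put $V_k=UP_{S_k}$, where $P_S$ is the orthogonal projection onto $S$. The next step is chosen from the current information $\mathcal F_k$ and is of one of two kinds:

- *forward:* choose a unit vector $a\perp S_k$ and observe $a'=Ua$;
- *backward:* choose a unit vector $a'\perp S_k'$ and observe $a=U^*a'$.

In both cases $V_{k+1}=V_k+a'a^*$. A product with $\Pi_U$ takes at most two steps.

Given $\mathcal F_k$, we have $U=V_k+W$, where $W$ is a uniformly random isometry from $S_k^\perp$ onto $S_k'^\perp$, extended by zero. This follows by induction from the invariance of Haar measure, and it also holds at stopping times. The conditioning is standard; see Dereziński et al. (2026, Theorem 3.1) for the one-sided real case. In particular, $W$ and $\zeta W$ have the same conditional law when $|\zeta|=1$.

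Put $G_k=(I-rV_k)^{-1}$. For a vector $b$, put $e_k=P_{S_k^\perp}G_kb$.

**Lemma 2.** *We have $\mathbb E[(I-rU)^{-1}|\mathcal F_k]=G_k$, and hence $\mathbb EG_k=I$. If $b,b',w$ are $\mathcal F_k$-measurable, then*
$$\mathbb E\Big[\big\|(I-rU)^{-1}b+rU^*(I-rU^*)^{-1}b'-w\big\|^2\,\Big|\,\mathcal F_k\Big]\ \ge\ \mathbb E\Big[\big\|(I-rU)^{-1}b-G_kb\big\|^2\,\Big|\,\mathcal F_k\Big]=\frac{r^2\|e_k\|^2}{1-r^2}.$$
*Consequently $\mathbb E[\|e_{k+1}\|^2|\mathcal F_k]\le\|e_k\|^2$.*

*Proof.* Replace $W$ by $\zeta W$, with $\zeta$ uniform on the unit circle. The function $f(\zeta)=(I-rV_k-r\zeta W)^{-1}b$ is holomorphic near the closed unit disc, so its mean is $f(0)=G_kb$. The term in $b'$ has only nonpositive Fourier modes in $\zeta$. Parseval's identity then gives the inequality.

For $|\zeta|=1$ we have $\|f(\zeta)-b\|^2=r^2\|f(\zeta)\|^2$, whereas $\|f(0)-b\|^2=r^2(\|f(0)\|^2-\|e_k\|^2)$. Average the first identity and subtract the second:
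$$(1-r^2)\big(\mathbb E_\zeta\|f(\zeta)\|^2-\|f(0)\|^2\big)=r^2\|e_k\|^2 .$$
This is the equality. The last claim is the law of total variance. ∎

### A.2 Proof of Proposition 1

Use one block with $m=\lfloor d/4\rfloor$ and $\beta=\kappa-1$. Take $2n^2$ labels, with $\Pi^{(J)}=\Pi_{U_J}$ for independent Haar unitaries $U_J$. The observed labels are distinct with probability at least $3/4$. Condition on such labels.

Since $Q<n(m/2-1)$, some observed label receives fewer than $m/2-1$ evaluations. Let $\mathcal G_j$ be the event that $J_j$ is the first such label. These events form a partition.

Fix $j$ and reveal $U_{J_j}$ step by step, with all other independent randomness in $\mathcal F_0$. On $\mathcal G_j$, generating $y_j$ and answering the evaluations take fewer than $m$ steps, so $W\ne0$ at the end. The precisions associated with $V_k+W$ and $V_k-W$ are at distance $\beta\|W\|=\kappa-1$. No estimate is at distance less than $(\kappa-1)/2$ from both. By symmetry, the algorithm fails with conditional probability at least $1/2$. Summing over $j$, its total failure probability is at least $3/8$. ∎

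### A.3 Proof of Proposition 2

#### A.3.1 Intermediate result

The main step shows that no adaptive strategy can shrink $e_k$ quickly, even when the number of steps is proportional to $m$.

**Lemma 3.** *Let $4\le k_1\le m/4$, and let $b$ be $\mathcal F_4$-measurable with $e_4\neq0$ almost surely. Put*
$$Y=\frac{\|e_{k_1}\|^2}{\|e_4\|^2},\qquad \Delta=1+\frac{(1-r^2)m+2}{r^2}.$$
*Every event $\mathcal G$ of probability $\pi>0$ satisfies $\mathbb E[Y1_{\mathcal G}]\ge\pi e^{-\Delta/\pi}$.*

*Proof.* Fix $4\le k<k_1$ and drop the subscript $k$.

*Step 1: a contraction.* Define $\Theta=rP_{S^\perp}G$ as a map from $S'^\perp$ to $S^\perp$. This is a value of the characteristic function of $V^*$ (Sz.-Nagy and Foias, 1970). For $w\perp S'$, the decomposition $Gw=w+rVGw$ is orthogonal, and $\|rVGw\|^2=r^2\|Gw\|^2-\|\Theta w\|^2$. Hence
$$\|\Theta w\|^2=\|w\|^2-(1-r^2)\|Gw\|^2 .$$
So $\|\Theta\|<1$, and $\Phi:=\operatorname{tr}(I-\Theta^*\Theta)=(1-r^2)\operatorname{tr}(GP_{S'^\perp}G^*)$. Moreover,
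$$G+G^*-I=G(I-r^2VV^*)G^*\succeq GP_{S'^\perp}G^* .$$
Since $\mathbb EG=I$, we obtain
$$\mathbb E\Phi\le(1-r^2)m. \tag{3}$$

*Step 2: averaging over a phase.* For either kind of step, multiplying $a'a^*$ by a uniform phase $\zeta$ preserves its conditional law and leaves $S_{k+1}$ unchanged. Put $w=\Theta a'$. By the Sherman–Morrison formula,
$$(1-\zeta a^*w)\,e_{k+1}(\zeta)=(I-aa^*)\big[e+\zeta\big((a^*e)w-(a^*w)e\big)\big].$$
Let $\mathcal E=\operatorname{span}(a,e)$, and let $P$ project onto $S^\perp\cap\mathcal E^\perp$. The component of the right side in $\mathcal E^\perp$ is $\zeta(a^*e)Pw$. Its component in $\mathcal E$ is affine in $\zeta$ and equals $(I-aa^*)e$ at $\zeta=0$.

Removing the factor $\zeta$ from the first component does not change the norm on the unit circle. The logarithm of the norm of a holomorphic vector function is subharmonic. Also, $\log|1-\zeta a^*w|$ has mean zero because $\|w\|<1$. Therefore
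$$\mathbb E_\zeta\log\|e_{k+1}(\zeta)\|^2\ge\log\big(\|e\|^2-|a^*e|^2+|a^*e|^2\|Pw\|^2\big). \tag{4}$$

*Step 3: the loss in one step.* We claim that
$$\mathbb E\Big[\log\frac{\|e_{k+1}\|^2}{\|e\|^2}\,\Big|\,\mathcal F_k\Big]\ge-\frac{\Phi+2}{r^2(m-2k-3)}. \tag{5}$$
In a backward step, $|a^*e|^2/\|e\|^2$ has law $\mathrm{Beta}(1,m-k-1)$. Dropping the last term of (4) gives the lower bound $-1/(m-k-1)$, which implies (5).

In a forward step, the right side of (4) is at least $\log\|e\|^2+\log X$, where $X=\|P\Theta a'\|^2\le1$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Theta^*P\Theta$. They lie in $[0,1]$, and $\sum_i(1-\lambda_i)\le\Phi+2$ because $\dim\mathcal E\le2$. On $S^\perp\cap S'^\perp\cap\mathcal E^\perp$, the map $P\Theta$ is multiplication by $r$. Thus $\lambda_i\ge r^2$ for $i\le N:=m-2k-2$.

The vector $a'$ is uniform on a complex sphere. So $X$ has the law of $\sum\lambda_i\chi_i/\sum\chi_i$, with independent standard exponentials $\chi_i$. It follows that
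$$-\mathbb E\log X\le\mathbb E\frac{1-X}X\le\sum_i\frac{1-\lambda_i}{r^2}\,\mathbb E\frac{\chi_i}{\chi_1+\dots+\chi_N}\le\frac{\Phi+2}{r^2(N-1)}.$$
This proves (5), and shows by induction that $e_{k+1}\ne0$ almost surely. The positive parts of the logarithms in (5) are integrable by Lemma 2.

*Step 4: summation.* There are at most $m/4$ steps, and $m-2k-3\ge m/4$ in each. By (3) and (5), $\mathbb E\log Y\ge1-\Delta$. By Lemma 2, $\mathbb EY\le1$. Since $\log Y\le Y$, we get $\mathbb E[1_{\mathcal G}\log Y]\ge-\Delta$. Jensen's inequality conditional on $\mathcal G$ finishes the proof. ∎

#### A.3.2 Proof of the proposition

Use the paired simulator with
$$T=\lceil180Q/n\rceil,\quad k_1=4+2T,\quad m=4k_1,\quad \nu=\Big\lfloor\frac d{4mn_0}\Big\rfloor,\quad\gamma=\min\{\sqrt{2\kappa_t-1},\ 2Q/n\},$$
and $\beta=(\gamma^2-1)/(2\upsilon)\le\kappa-1$. Then $\gamma\ge\sqrt3$ and $1456\le m\le1464Q/n$. If $Q\le d/3000$, then $\nu\ge1$ and $\nu n_0m\ge d/8$. Take $r$ as in Lemma 1.

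Generate the input as $\theta=\sqrt\alpha\,\theta^\star+\sqrt\upsilon\,\xi$ with $\xi\sim\mathcal N(0,I)$. Given the simulator and the data, its law is $p_t(\cdot|x_{1:n})$. By (1), the MSE is $(\alpha/\upsilon^2)\,\mathbb E\|\hat u-u\|^2$, where $\hat u=(\theta+\upsilon\hat s)/\sqrt\alpha$.

Fix a block of pair $i$, with unitary $U$. Let $\mathcal F_0$ contain the labels, $\theta^\star$, the noises $z_j$ and $\xi$, the algorithm's seed and all other unitaries. One product with $\Pi_U$ generates the data. A second, applied to $\sum_{j:J_j=2i}y_j$, determines $h$. Pad these products to exactly four steps, without using $\xi$. Let $(v_1,v_2)$ be the restriction of $v$ to the block, and put $b=v_1+\sqrt r\,v_2$. These vectors are $\mathcal F_4$-measurable.

We first bound $e_4$ from below. We have $v=\upsilon h+\alpha\theta^\star+\sqrt{\alpha\upsilon}\,\xi$, and $G_4$ is the identity on $S_4^\perp$. Let $\xi_1$ be the first half of $\xi$ on the block. Given $V_4$, the vector $e_4$ is the sum of $\sqrt{\alpha\upsilon}\,P_{S_4^\perp}\xi_1$ and an independent vector. It is therefore nonzero almost surely. By the inequalities of Anderson and Chebyshev,
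$$\mathbb P\big(\|e_4\|^2<\alpha\upsilon(m-4)\big)\le\mathbb P\big(\chi^2_{2(m-4)}<m-4\big)\le\frac4{m-4}\le\frac1{60}.$$

Now run the algorithm until it stops or asks for a $(T+1)$-th evaluation with label $2i$. Pad to exactly $k_1$ steps. The event
$$\mathcal G=\{\text{pair }i\text{ is good}\}\cap\{T_i\le T\}\cap\{\|e_4\|^2\ge\alpha\upsilon(m-4)\}$$
belongs to $\mathcal F_{k_1}$, and $\hat u1_{\mathcal G}$ is $\mathcal F_{k_1}$-measurable. On $\mathcal G$, the restriction of $K$ to the block is the matrix of Lemma 1. Write $\pi=\mathbb P(\mathcal G)$. By Lemmas 1–3, the block contributes to $\mathbb E\|\hat u-u\|^2$ at least
$$\frac{r^2}{\gamma^2(1-r^2)}\,\mathbb E\big[\|e_{k_1}\|^21_{\mathcal G}\big]\ \ge\ c\,\frac{\alpha\upsilon m}\gamma\,\pi e^{-\Delta/\pi}.$$

Markov's inequality gives $\sum_i\mathbb P(T_i>T)\le Q/T\le n_0/60$. With (2), the average of $\pi$ over all blocks is at least $\frac1{15}-\frac2{60}=\frac1{30}$. The function $\pi\mapsto\pi e^{-\Delta/\pi}$, extended by zero at $0$, is convex and increasing. Summing over the $\nu n_0$ blocks gives
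$$\mathbb E\|\hat u-u\|^2\ge c\,\alpha\upsilon\,\frac d\gamma\,e^{-30\Delta}.$$
Finally, $1/\gamma\ge n/(2Q)$ and $\Delta\le C(1+m/\gamma)\le C+CQ/(n\sqrt{\kappa_t})$. ∎

### A.4 Proof of Proposition 3

Put $\Gamma=\min\{d/n,\sqrt\kappa\}$ and $\rho=\sqrt{Q/(n\Gamma)}$. We may assume $\rho\le1/2$, since otherwise the claim is trivial. Use the paired simulator with
$$\nu=1,\qquad m=\lfloor d/(4n_0)\rfloor,\qquad\gamma=\rho\Gamma=\frac Q{n\rho},\qquad\beta=\frac{\gamma^2-1}2 .$$
Then $2\le\gamma\le\sqrt\kappa$ and $\gamma/m\le4\rho$. Take $r$ as in Lemma 1 with $\upsilon=1$, and let $\mathcal P_i$ be the Poisson kernel of block $i$.

For a point $\theta$, let $w_i$ be the first half of $\theta-\theta^\star$ on block $i$. With the convention $0/0=0$, define
$$Z_i(\theta)=\frac{w_i^*\mathcal P_iw_i}{\|w_i\|^2},\qquad Z(\theta)=\#\{i:Z_i(\theta)\ge\gamma/32\}.$$
Let $\theta'$ be a fresh draw from the true posterior. Given the simulator and the data, both $\theta'$ and $\hat\theta$ are independent of $\theta^\star$. So for any $[0,1]$-valued function of $Z$, its expectations at $\theta'$ and at $\hat\theta$ differ by at most the expected total variation error.

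*The algorithm.* Reveal the unitary of block $i$ while generating the data and running the algorithm, with all other independent randomness in $\mathcal F_0$. This stops after $k\le2(T_i+1)$ steps. At that time $w_i$ is known, and Lemma 2 gives
$$\mathbb E[\mathcal P_i|\mathcal F_k]=G_k+G_k^*-I .$$
This matrix is positive semidefinite and has expected trace $m$. It is the identity on $(S_k+S_k')^\perp$, which has dimension at least $m-2k$. Its norm therefore exceeds $1$ by at most its trace minus $m-2k$. Hence $\mathbb EZ_i(\hat\theta)\le1+2\mathbb Ek\le5+4\mathbb ET_i$. Summing over $i$ and applying Markov's inequality gives
$$\mathbb EZ(\hat\theta)\le CQ/\gamma\le C\rho\,n_0. \tag{6}$$

*The true posterior.* Given the simulator and the labels, $\theta'-\theta^\star\sim\mathcal N(0,2H^{-1})$. Suppose pair $i$ is good. By Lemma 1, $Z_i(\theta')$ has the law of $g^*\mathcal P^2g/g^*\mathcal Pg$, where $g$ is a standard complex Gaussian vector independent of $U$.

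For nonzero integers $j,l$, we have $\mathbb E[\operatorname{tr}U^j\,\overline{\operatorname{tr}U^l}]=1_{j=l}\min(|j|,m)$ (Diaconis and Evans, 2001). So for a real smooth function $f$ on the circle, with $\int$ denoting the circle average,
$$\mathbb E\,g^*f(U)g=m\!\int\! f,\qquad\operatorname{Var}\big(g^*f(U)g\big)=\mathbb E\operatorname{tr}f(U)^2+\operatorname{Var}\operatorname{tr}f(U)\le2m\!\int\! f^2 .$$
The scalar Poisson kernel is at most $\gamma$, has mean $1$, and has mean square $\sigma=\frac{1+r^2}{1-r^2}\in[\gamma/8,\gamma]$. Chebyshev's inequality gives
$$\mathbb P(g^*\mathcal Pg>2m)\le\frac{2\gamma}m,\qquad\mathbb P\Big(g^*\mathcal P^2g<\frac{m\sigma}2\Big)\le\frac{8\gamma^2}{m\sigma}\le\frac{64\gamma}m .$$
Thus a good pair fails to count in $Z(\theta')$ with probability at most $C\rho$.

*Two tests.* By (2), $\mathbb EZ(\theta')/n_0\ge1/15-C\rho$. Comparing with (6) gives $D(Q)\ge1/15-C\rho$.

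Changing one label changes the number of good pairs by at most two. By the Efron–Stein inequality, that number has variance at most $2n$. It is therefore at least $n_0/30$ with probability at least $1-C/n$. Markov's inequality for the good pairs that fail to count gives $\mathbb P(Z(\theta')\ge n_0/60)\ge1-C/n-C\rho$. By (6), the same event has probability at most $C\rho$ for $\hat\theta$. Hence $D(Q)\ge1-C/n-C\rho$. ∎

### A.5 Proof of Proposition 4

At level $\alpha=1$, the individual score is $h_j-(I+A_j)\theta$. It yields $h_j$ and products with $A_j$. By (1) with $n=1$, two evaluations yield a product with $(I+\upsilon'A_j)^{-1}$ for any $\upsilon'\in(0,1)$.

#### A.5.1 Intermediate results

Write $\|w\|_K^2=w^\top Kw$. We use the following result of Allen-Zhu (2018). Let $f_1,\dots,f_n$ be convex and $L_0$-smooth, and let $\psi$ be a known $1$-strongly convex function. For $\eta\le1/2$, Katyusha reduces the expected suboptimality of $\frac1n\sum f_j+\psi$ by a factor $\eta$ using $C(n+\sqrt{nL_0})\log(1/\eta)$ gradients of the $f_j$. Taking $f_j(w)=\frac n2w^\top B_jw$ and $\psi(w)=\frac12\|w\|^2-v^\top w$, and starting at $0$, gives the next lemma.

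**Lemma 4.** *Let $0\preceq B_j\preceq\kappa'I$ with $\kappa'\ge1$. Put $K=I+\sum_jB_j$ and $u=K^{-1}v$. With $Cn\sqrt{\kappa'}\log(1/\eta)$ products with the $B_j$, one can compute $\hat u$ such that $\mathbb E\|\hat u-u\|_K^2\le\eta\|u\|_K^2$.*

We also need a standard Bernstein-type bound.

**Lemma 5.** *Let $z_i\sim\mathcal N(0,\Omega_i)$ be independent in $\mathbb R^d$, with $\sum_i\Omega_i\preceq I$ and $\operatorname{tr}\Omega_i\le1/\ell$. Then*
$$\mathbb P\Big(\Big\|\sum_i(z_iz_i^\top-\Omega_i)\Big\|>\tfrac12\Big)\le2de^{-\ell/128}.$$

*Proof.* By the inequalities of Hölder and Minkowski, $\mathbb E(z_iz_i^\top)^p\preceq(2p-1)!!\,(\operatorname{tr}\Omega_i)^{p-1}\Omega_i$. Since $(2p-1)!!\le2^pp!$, for $|s|\le\ell/4$ we get $\log\mathbb Ee^{s(z_iz_i^\top)}\preceq(s+8s^2/\ell)\Omega_i$.

Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}e^{\sum X_i}\le\operatorname{tr}\exp\sum\log\mathbb Ee^{X_i}$ (Tropp, 2012, Lemma 3.4). Apply this to the matrices $sz_iz_i^\top$ and the constant matrix $-s\sum\Omega_i$. The result is at most $de^{8s^2/\ell}$. Markov's inequality with $s=\pm\ell/32$ gives the claim. ∎

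The next lemma uses leverage scores along a decreasing sequence of ridge parameters, an idea of Li et al. (2013) and Kapralov et al. (2014). Here the summands are accessed only through products.

**Lemma 6.** *Let $E_1,\dots,E_N$ be symmetric $d\times d$ matrices with $F=\sum_iE_i^2\preceq2^JI$, and let $J,\ell\ge1$ be integers. With $CJ\ell(N+d)$ products with the $E_i$, one can compute $\hat F\succeq I$ such that*
$$\tfrac12(I+F)\preceq\hat F\preceq\tfrac32(I+F)$$
*with probability at least $1-2J(N+d)e^{-\ell/128}$.*

*Proof.* Put $F_\tau=\tau I+F$. We maintain $\frac12F_\tau\preceq\hat F\preceq\frac32F_\tau$ for $\tau=2^J,2^{J-1},\dots,1$, starting from $\hat F=2^JI$.

Suppose this holds at $2\tau$. Then $\frac12F_\tau\preceq\hat F\preceq3F_\tau$. Let $w_i=\operatorname{tr}(E_iF_\tau^{-1}E_i)$, so that $\sum_iw_i\le d$. With fresh standard Gaussian vectors $g_{il}$, compute
$$\hat w_i=\frac6\ell\sum_{l=1}^\ell\|E_i\hat F^{-1/2}g_{il}\|^2 .$$
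Its mean lies in $[2w_i,12w_i]$. Unless $E_i=0$, the ratio $\hat w_i/\mathbb E\hat w_i$ is a sum of squares of independent centred Gaussians, whose variances are at most $1/\ell$ and sum to $1$. By Lemma 5 in dimension one, $w_i\le\hat w_i\le18w_i$ for all $i$, except with probability $2Ne^{-\ell/128}$. If $\sum_i\hat w_i>18d$, stop and return $I$.

Otherwise put $k_i=1+\lfloor\ell\hat w_i\rfloor$. With fresh Gaussian vectors, replace $\hat F$ by
$$\tau I+\sum_i\frac1{k_i}\sum_{l=1}^{k_i}(E_ig_{il})(E_ig_{il})^\top .$$
The vectors $k_i^{-1/2}F_\tau^{-1/2}E_ig_{il}$ satisfy the assumptions of Lemma 5. So the invariant holds at $\tau$, except with probability $2de^{-\ell/128}$. Each of the $J$ stages uses at most $N\ell+N+18d\ell$ products. ∎

Lemma 6 would give a preconditioner for $K$ if we could multiply by the square roots of the $A_j$. The scores only give resolvents whose shifts are bounded below. These capture the large eigenvalues of each $A_j$, and we handle the small ones by Lemma 4. Agarwal et al. (2017) also combine leverage sampling with variance reduction, for summands that are given explicitly.

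**Lemma 7.** *Let $0<\upsilon<1$ and $K=I+\upsilon A$. For any $v$ and $0<\eta\le1/2$, one can compute $\hat u$ with $\mathbb E\|\hat u-K^{-1}v\|^2\le\eta\|v\|^2$ using*
$$C\min\big\{n\sqrt{\kappa_t}\log(1/\eta),\ (n+d)\log^3(nd\kappa/\eta)\big\}$$
*score evaluations.*

*Proof.* Put $B_j=\upsilon A_j$ and $u=K^{-1}v$. The first bound is Lemma 4, since $K\succeq I$ and $\|u\|_K\le\|v\|$.

For the second, let $s$ range over $1,2,4,\dots,2^{\lceil\log_2\kappa_t\rceil}$ and define
$$E_{j,s}=\sqrt s\,B_j(B_j+sI)^{-1}=\sqrt s\,\big[I-(I+(\upsilon/s)A_j)^{-1}\big],\qquad F=\sum_{j,s}E_{j,s}^2 .$$
A product with $E_{j,s}$ costs two evaluations. For $0\le x\le\kappa_t$,
$$\frac x5\le\frac x{1+x}+\sum_s\frac{sx^2}{(x+s)^2}\le5x. \tag{7}$$
Indeed, the sum is at most $\sum_{s\le x}s+\sum_{s>x}x^2/s\le4x$. If $x\le1$, the first term is at least $x/2$. If $x>1$, some $s\in[x,2x)$ contributes at least $2x/9$.

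In particular $F\preceq4n\kappa I$. Apply Lemma 6 with $N\le Cn\log\kappa$, $J\le C\log(n\kappa)$ and $\ell=\lceil C\log(nd\kappa/\eta)\rceil$. It fits in the stated budget and fails with probability at most $\eta/8$. On success, (7) shows that
$$\hat K=\hat F+\sum_jE_{j,1}\qquad\text{satisfies}\qquad K/10\preceq\hat K\preceq10K .$$
The matrix $\hat F$ is known, and $0\preceq\hat F^{-1/2}E_{j,1}\hat F^{-1/2}\preceq I$. So Lemma 4 applies to $\hat F^{-1/2}\hat K\hat F^{-1/2}$ with $\kappa'=1$. With $Cn$ evaluations, it solves any system in $\hat K$ to relative root mean square error $1/200$ in the $\hat K$-norm.

Start from $u_0=0$ and iterate $u_{i+1}=u_i+\hat y_i/10$, where $\hat y_i$ is such an approximation of $y_i=\hat K^{-1}(v-Ku_i)$. Each iteration costs $Cn$ evaluations. The exact step contracts the error by $0.99$ in the $\hat K$-norm, and $\|y_i\|_{\hat K}\le10\|u-u_i\|_{\hat K}$. The inexact step therefore contracts the root mean square error by $0.995$.

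Since $\hat K\succeq I$ and $\|u\|_{\hat K}^2\le10\|v\|^2$, the MSE is at most $\eta\|v\|^2/2$ after $C\log(1/\eta)$ iterations. Finally, project onto the ball of radius $\|v\|$, which contains $u$. The failure event then contributes at most $(\eta/8)\cdot4\|v\|^2$. ∎

#### A.5.2 Proof of the proposition

*Score.* Compute $h$, and hence $v$, with $n$ evaluations. Since $u$ is a conditional expectation of $\theta^\star$, we have $\mathbb E\|u\|^2\le d$. Also $\|v\|\le n\kappa\|u\|$. Apply Lemma 7 with tolerance $\eta/(n\kappa)^2$ and substitute the result in (1).

*Sampling.* We use the quadrature and final smoothing of Liu (2026). His Lemma 9 gives, for $0<\eta'<1/2$, a family of $O(\log^2(n\kappa/\eta'))$ positive weights $c_l$ and positive shifts $\tau_l$ such that
$$\Big|\sqrt x\sum_l\frac{c_l}{x+\tau_l}-1\Big|\le\eta'\qquad\text{for }x\in[1,n\kappa].$$
The weights form a geometric sequence with $\sum_lc_l\le C\sqrt{n\kappa}/\eta'$.

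For $\tau>0$, we have $(H+\tau I)^{-1}=\upsilon(I+\upsilon A)^{-1}$ with $\upsilon=1/(1+\tau)$. Draw $g\sim\mathcal N(0,I)$ and apply Lemma 7, with tolerance $(\eta'/(Cn\kappa))^4$, to each term of
$$(H+\eta'I)^{-1}h+\sum_lc_l(H+\tau_lI)^{-1}g .$$
Call the result $\tilde\theta$. We have $\|(H+\eta'I)^{-1}h-\mu\|\le\eta'\|\mu\|$, $\|h\|\le n\kappa\|\mu\|$ and $\mathbb E\|\mu\|^2\le d$. So $\tilde\theta$ is within $3\eta'\sqrt d$, in root mean square, of the exact sample $\mu+H^{-1/2}g$.

Return $\tilde\theta+\sigma g'$ with an independent $g'\sim\mathcal N(0,I)$. Its expected total variation distance from $\mathcal N(\mu,H^{-1}+\sigma^2I)$ is at most $3\eta'\sqrt d/\sigma$. By Pinsker's inequality, that Gaussian is within $\sigma^2n\kappa\sqrt d$ of the posterior. Take $\sigma^2=\eta/(2n\kappa\sqrt d)$ and $\eta'=\eta\sigma/(6\sqrt d)$. The total error is at most $\eta$. There are $O(L^2)$ solves, each costing at most $C\min\{n\sqrt\kappa,n+d\}L^3$ evaluations. ∎

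### A.6 Proof of Corollary 1

It remains to treat budgets below $n$.

**Lemma 8.** *If $n\ge2$ and $Q\le n/2$, then*
$$R_t(Q)\ge\frac{\alpha d}{42n},\qquad D(Q)\ge\frac12-8\sqrt{\frac{Q+2}n}.$$

*Proof.* Let $x=(J,y)$, with $J$ uniform on $n^3$ labels and $y=\theta+o_J+z$. Here $z\sim\mathcal N(0,I)$, and the offsets $o_J$ that define the simulator are drawn independently from $\mathcal N(0,nI)$. Then $A_j=I$, $h_j=y_j-o_{J_j}$ and $\mu=h/(n+1)$.

The observed labels are distinct with probability at least $3/4$. Condition on such labels. An evaluation reveals at most one offset, and we may reveal more so that exactly $Q$ of the $h_j$ are known. The selection depends only on revealed values and the seed, so conditional laws are the same as for a fixed selection.

Given this information, each coordinate of $\theta^\star$ is Gaussian with variance $\big(1+Q+\frac{n-Q}{n+1}\big)^{-1}\ge\frac1{Q+2}$. For an unrevealed $j$, we have $\mathbb E[h_j|\theta^\star,y_j]=(n\theta^\star+y_j)/(n+1)$. Each coordinate of $\mu$ is therefore conditionally Gaussian with variance at least
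$$\Big(\frac{(n-Q)n}{(n+1)^2}\Big)^2\frac1{Q+2}\ge\frac1{21(Q+2)}.$$
By (1), the score is $\sqrt\alpha\,\frac{n+1}{1+\upsilon n}\,\mu$ plus a known vector. With $Q+2\le3n/2$, this gives the first claim.

For the second, consider the event that the first coordinate of a point lies within $2/\sqrt{n+1}$ of that of $\mu$. Its posterior probability is at least $3/4$. By the bound on the conditional Gaussian density, its probability for $\hat\theta$ is at most $\frac14+8\sqrt{(Q+2)/n}$. ∎

*Proof of the corollary.* The upper bounds are Proposition 4, with $\eta=\delta\upsilon^2$ in (i) and $\eta=\delta$ in (ii). Lemma 8 and the requirement $Q\ge1$ give $Q\ge cn$ in both parts.

For (i), suppose $n\le Q\le c'\min\{d,n\sqrt{\kappa_t}\log(1/\delta)\}$. If the universal constant $c'$ is small enough, Proposition 2 and $\log(1/\delta)\le4\delta^{-1/4}$ give
$$\frac{R_t(Q)}d\ge\frac{c\,\alpha^2\delta^{1/4}}{c'\sqrt\kappa\log(1/\delta)}\ge\frac{c\,\alpha^2\delta^{1/2}}{4c'\sqrt\kappa}>\delta .$$
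For (ii), Proposition 3 gives $D(Q)>1/20$ when $n\le Q\le c'\min\{d,n\sqrt\kappa\}$.

Both risks are nonincreasing in $Q$. So whenever one of these ranges is nonempty, the least sufficient budget lies above it. When the range is empty, the bound $Q\ge cn$ already has the required order. ∎
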